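# The Cost of Bridging Neural ODE and ResNet: A Sharp Trichotomy for Safety Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network (ResNet) that approximates the flow of a neural ordinary differential equation (neural ODE) can be verified in its place. Euler's scheme needs about $2^p$ blocks for accuracy $2^{-p}$. We show that the true cost is far smaller, and that it is governed by the first derivative of the activation that has a jump. For a vector field with $w$ neurons, $D$ hidden layers and bounded weights, we construct ResNet proxies whose size, for $\log w\ll p\le w^{o(1)}$, is

- polynomial in $w$ and $p$ if the activation is analytic, as for tanh;
- $w^{(1+o(1))\log_r(p/\log w)}$ if the first jump is in the derivative of order $r\ge2$, as for ELU;
- $2^{(1+o(1))\sqrt{2Dp\log w}}$ if the activation has a kink, as for ReLU.

The last two exponents are optimal, including their leading constants. This holds unconditionally for polynomial flowpipes, and under the Strong Exponential Time Hypothesis for all simulation algorithms. For arbitrary ResNet they are optimal up to a constant factor, unless 3-SAT has subexponential circuits. Robust safety verification is coNP-complete for analytic activations. With a kink it is PSPACE-complete, already for one hidden layer, unit time and a single input.

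**Keywords:** Neural ODE, ResNet, Safety verification, Reachability analysis, Computational complexity

## 1 Introduction

A neural ODE [2] maps its input to the time-one flow of a vector field given by a neural network. Its discrete counterpart is the ResNet, for which verification tools are much more mature. Sayed, Meyer and Ghazel [1] proposed to verify one model through the other, by enclosing the difference between the flow and one Euler step. That difference is fixed by the model, so properties with a smaller safety margin may remain undecided. They leave ReLU activations and ResNet with several blocks for future work.

With more blocks the error can be made arbitrarily small, and the question becomes one of cost. How large must a ResNet be to stand in for a neural ODE? Can the verification of the continuous model be reduced efficiently to that of a discrete one? We answer these questions for piecewise analytic Lipschitz activations, a class that contains the standard ones. Our contributions are the following:

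- We give an integration algorithm, and a ResNet proxy valid on the whole input cube, whose worst-case cost is subpolynomial in $1/\varepsilon$ once $\varepsilon\le w^{-\omega(1)}$. Nothing is assumed about the number or transversality of activation switches (Theorems 1 and 2).
- We prove matching lower bounds for every non-analytic activation in the class (Theorem 3).
- We classify the complexity of robust verification (Theorem 4). Under the nondeterministic Exponential Time Hypothesis, it reduces in polynomial time to ResNet verification if and only if the activation is analytic.

*Related work.* The error bounds between neural ODE and ResNet in [1,3,4] are based on Euler's scheme. For fields accessed only through evaluations, the attainable order of convergence is limited by their smoothness [5]. Piecewise linearization gives order two at kinks, and order three with extrapolation [6]. Event-driven solvers such as [7] pay for every switch, and Remark 2 shows that there can be exponentially many in unit time. The algorithm closest to ours is that of Fearnley, Rabe, Schewe and Zhang [8] for continuous-time Markov games, which alternates integration and root finding for a few rounds on each step of a uniform mesh. Our rates come from an unbounded recursion on shrinking intervals. For analytic fields, the efficiency of Taylor methods is well known [9], and that case is included to complete the classification.

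Kawamura [10] proved that Lipschitz initial value problems can be PSPACE-hard. With Ota, Rösnick and Ziegler [11], he extended this to $C^1$ fields and proved hardness for the counting hierarchy for $C^k$ fields. We borrow from these works the idea of accumulating a value and then cancelling it. The rapid decay of scales in the smooth case also appears in [11]. Their fields are arbitrary polynomial-time computable functions, with exponentially many oscillations built in. A network with one hidden layer has no such oscillations, so the dynamics must create them. We do this with a dynamical version of Telgarsky's sawtooth construction [12].

Safety of ReLU networks is coNP-complete [13,14]. Recent hardness results concern discretized neural ODE [15], or polynomial fields over exponentially long horizons [16]. Here the flow is exact and the horizon is one.

*Organization of the paper.* Section 2 defines the models and the problems. Section 3 constructs the algorithm and the proxy. Section 4 proves the lower bounds and the classification. Section 5 specializes the results to common activations, and Section 6 concludes.

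## 2 Preliminaries

### 2.1 Neural ODE and ResNet models

Logarithms are in base 2 unless indicated, and $|\cdot|$ is the maximum norm.

We fix a Lipschitz, non-affine activation $\sigma:\mathbb R\to\mathbb R$. It has finitely many rational breakpoints $\theta_i$, possibly none, which cut $\mathbb R$ into closed intervals $I_i$. On $I_i$ it agrees with a *branch* $\sigma_i$ that is analytic on a neighborhood of $I_i$. Adjacent branches have different Taylor series at their common breakpoint. At each fixed rational point of $I_i$, the $m$-th Taylor coefficient of $\sigma_i$ is assumed computable to $b$ bits in time polynomial in $m$ and $b$.

**Definition 1.** The *order* $r$ of $\sigma$ is the smallest order of a derivative that jumps at some breakpoint. If there is no breakpoint, $r=\infty$.

We also fix $D\ge1$ and consider the neural ODE
$$\dot x=f(x),\qquad x(0)=u\in[-1,1]^n,\qquad t\in[0,1],\tag{1}$$
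with solution $x(t)=\Phi(t,u)$. The class $\mathcal F(w)$ consists of the following fields $f$:

- The dimension is $n\le w$, and there are at most $w$ neurons, in at most $D$ hidden layers.
- The preactivation $z_a$ of neuron $a$ is a rational affine form in $x$ and the outputs $\sigma(z_b)$ of earlier layers. Each component of $f$ is such a form in $x$ and all outputs.
- In each form the absolute values of the weights sum to at most 1. The bias has absolute value at most $1+\max_i|\theta_i|$, an empty maximum being 0.

Constants $C$ and $O(\cdot)$ depend only on $\sigma$ and $D$ unless indicated. By Grönwall's inequality, the state and the preactivations are bounded by $C$ and are $C$-Lipschitz in $(t,u)$.

We write $\varepsilon=2^{-p}$ and assume $p\ge\log w\ge1$. Rounding $u$ and the parameters toward zero to $O(p)$ bits moves the trajectory by a small fraction of $\varepsilon$. In the upper bounds we suppose this done.

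A *ResNet* pads its input with zeros, applies blocks $y\mapsto y+W\,\mathrm{ReLU}(W'y+b)$ with rational parameters, and ends with a linear read-out. Its size is the bit length of its description.

**Remark 1.** The upper bounds hold, with the same proofs, for any constant bound on the weight sums and biases.

### 2.2 Problem definition

An *$\varepsilon$-proxy* of (1) is a ResNet $G$ with $|G(u)-\Phi(1,u)|\le\varepsilon$ on $[-1,1]^n$.

An *$\varepsilon$-flowpipe* of a trajectory is a partition of $[0,1]$ into segments, with a polynomial curve on each that stays within $\varepsilon$ of the trajectory. Its size is the sum over the segments of one plus the degree. This is the object that Taylor-model reachability methods produce for a single input.

**Problem 1 (Cost of the bridge).** Determine the worst-case size $B(w,p)$ of a smallest proxy, the worst-case size $N(w,p)$ of a smallest flowpipe, and the time needed to compute $\Phi(1,u)$ within $2^{-p}$, for $f\in\mathcal F(w)$.

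**Problem 2 (Robust verification).** Given $f$, a rational box $\mathcal X_{in}\subseteq[-1,1]^n$, a rational $\vartheta$, and $p$ in unary, distinguish between:

- **Safe:** $\Phi_1(1,u)\le\vartheta$ for all $u\in\mathcal X_{in}$;
- **Unsafe:** $\Phi_1(1,u)\ge\vartheta+2^{-p}$ for some $u\in\mathcal X_{in}$.

The answer to Problem 1 involves the exponent
$$E=\begin{cases}\sqrt{2Dp\log w}&\text{if }r=1,\\[2pt] \log w\cdot\log_r(p/\log w)&\text{if }2\le r<\infty.\end{cases}\tag{2}$$
Asymptotic statements about $E$ refer to the regime
$$w\to\infty,\qquad p/\log w\to\infty,\qquad p=w^{o(1)}.\tag{3}$$
When $p=O(\log w)$, Euler's scheme already has polynomial size.

## 3 Proposed approach

We predict which branch each neuron uses, and solve the resulting analytic equation. Its solution gives a better prediction on shorter intervals. One refinement multiplies the number of intervals by only $O(wp)$, however often the true trajectory switches. The order $r$ determines how many refinements are needed.

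### 3.1 Frozen activation patterns

A *pattern* $\pi$ assigns a branch to each neuron. Replacing the activation of each neuron $a$ by $\sigma_{\pi(a)}$ gives a frozen field $f_\pi$ with preactivations $z_a^\pi$. The *defect* of $\pi$ in layer $\ell$ on a time interval $J$ is
$$\delta^{(\ell)}=\max_{a\text{ in layer }\ell}\ \max_{t\in J}\ \operatorname{dist}\big(z_a(x(t)),I_{\pi(a)}\big),$$
and we put $\delta=\max_\ell\delta^{(\ell)}$. For $r=\infty$ all defects vanish, and their $r$-th powers are read as 0.

**Lemma 1.** There are constants $c>0$ and $K\ge1$ with the following property. Let $J=[t_0,t_0+h]$, let $|v-x(t_0)|\le\eta$, and suppose $h,\delta,\eta\le c$. Then the solution of $\dot y=f_\pi(y)$, $y(t_0)=v$, exists on $J$. For $t\in J$ and $a$ in layer $\ell$,
$$|y(t)-x(t)|\le e^{Kh}\eta+Kh\delta^r,\tag{4}$$
$$|z_a^\pi(y(t))-z_a(x(t))|\le K\Big(\eta+h\delta^r+\max_{i<\ell}(\delta^{(i)})^r\Big).\tag{5}$$
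Moreover, for $0<\omega<1/2$ one can compute rational polynomials $\hat y,\hat z_a$ of degree $O(\log(1/\omega))$ that are within $\omega$ of $y$ and $z_a^\pi(y)$ on $J$. The time is polynomial in $\log(1/\omega)$ and the length of the data.

*Proof.* Let $Z$ bound the true preactivations. By compactness, each $\sigma_i$ is holomorphic and bounded, with bounded derivative, on a complex neighborhood of constant radius of $I_i\cap[-Z-1,Z+1]$. Adjacent branches agree to order $r-1$ at their breakpoint. Hence, for real $z$ in this neighborhood,
$$|\sigma_i(z)-\sigma(z)|\le C\operatorname{dist}(z,I_i)^r.$$
For small $\delta$, induction over the layers then gives, at the point $x(t)$,
$$|z_a^\pi-z_a|\le C\max_{i<\ell}(\delta^{(i)})^r,\qquad |f_\pi-f|\le C\delta^r.$$
The same induction shows that $f_\pi$ and $z_a^\pi$ are holomorphic, bounded by $C$ and $C$-Lipschitz on a complex ball of constant radius around $x(t_0)$. No constant depends on $w$, since each affine form is 1-Lipschitz. For small $c$, both $x$ and $y$ stay in this ball on $J$. Grönwall's inequality gives (4), and (5) follows by the triangle inequality.

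For the computation, write $t=t_0+c'\tau$. Give a power series in $\tau$ the norm equal to the sum of the absolute values of its coefficients, and take the maximum over components. This norm is submultiplicative. Expand the branch of neuron $a$ around a rational point close to $z_a^\pi(v)$, chosen from a fixed finite set. Substituting series layer by layer shows that $f_\pi$ and $z_a^\pi$ are bounded by $C$ and $C$-Lipschitz on a ball of constant radius around the constant series $v$.

For a small constant $c'$, the Picard map $Y\mapsto v+c'\int_0^\tau f_\pi(Y)$ is therefore a $1/2$-contraction of that ball. So $y$ and $z_a^\pi(y)$ have norm at most $C$. Take $c\le c'/2$. Then $|\tau|\le1/2$ on $J$, and truncation at degree $O(\log(1/\omega))$ costs at most $\omega/2$.

The retained coefficients of the Picard image depend only on the retained coefficients of $Y$, and truncation does not increase the norm. It thus suffices to run $O(\log(1/\omega))$ truncated Picard iterations, with $O(\log(1/\omega))$ terms of each branch and polynomially many bits. ∎

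### 3.2 Recursive refinement

Algorithm 1 has three parameters, fixed in Section 3.3: a power of two $M=\Theta(wp)$, a power of two $\eta_0=\Theta(\varepsilon)$, and a recursion depth $k$. All time points lie on the grid of step $g=\min(\eta_0,M^{-k})$. The working tolerance is $\omega=g^2$.

> **Algorithm 1. Flowpipe by pattern refinement**
>
> **Input:** $f\in\mathcal F(w)$, $u$, $p$. **Output:** a $2^{-p}$-flowpipe.
>
> 1. Set the global variable $v\leftarrow u$.
> 2. For each $J=[i/M,(i+1)/M]$, from left to right: choose $\pi$ so that $I_{\pi(a)}$ contains a $1/M$-approximation of $z_a(v)$ for every $a$, and call Visit$(J,\pi,1)$.
>
> Visit$(J,\pi,j)$:
>
> 3. Compute $\hat y,\hat z_a$ by Lemma 1, starting from $v$ at the left end of $J$.
> 4. If $j=k$: output $(J,\hat y)$, set $v$ to the value of $\hat y$ at the right end of $J$, rounded within $\omega$, and return.
> 5. Cut $J$ at the multiples of $M^{-j-1}$. Also cut it at every root in $J$ of every nonzero polynomial $\hat z_a-\theta_i$, rounded both up and down to the grid.
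> 6. For each piece $J'$, from left to right: choose $\pi'$ so that $I_{\pi'(a)}$ contains the value of $\hat z_a$ at the midpoint of $J'$, and call Visit$(J',\pi',j+1)$.

Line 5 takes polynomial time by real root isolation [18]. The state $v$ changes only at the leaves of the recursion. Every call therefore starts from a value of full accuracy, even when its pattern is still crude.

### 3.3 Bounding the error

We prove, by induction over the leaves from left to right, that the value stored for time $t$ satisfies
$$|v-x(t)|\le\eta_0e^{\Lambda t},\tag{6}$$
for a constant $\Lambda$ chosen below.

Consider the chain of calls $J_1\supseteq\dots\supseteq J_k$ leading to a leaf that starts at time $t$, and put $\eta=\eta_0e^{\Lambda t}$. Each of these calls starts with error at most $\eta$, and $J_j$ has length at most $M^{-j}$. Let $\delta_j^{(\ell)}$ and $\delta_j$ be the defects of call $j$.

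Fix a neuron $a$. If no nonzero polynomial $\hat z_a-\theta_i$ of call $j$ has a root in the interior of $J_{j+1}$, then $\hat z_a$ stays in $I_{\pi'(a)}$ on $J_{j+1}$. Otherwise $J_{j+1}$ is one grid cell, on which the true preactivation varies by at most $Cg\le C\eta$. In both cases (5) gives, after enlarging $K$,
$$\delta_{j+1}^{(\ell)}\le K\Big(\eta+M^{-j}\delta_j^r+\max_{i<\ell}(\delta_j^{(i)})^r\Big).\tag{7}$$
Line 2 gives $\delta_1\le K(\eta+1/M)$.

**Order $2\le r<\infty$.** By (7), $\delta_{j+1}\le\max(2K\eta,4K\delta_j^r)$. If $8K^2\eta\le1$, induction gives
$$\delta_j\le\max\Big(2K\eta,\ \tfrac1{4K}(8K^2/M)^{r^{j-1}}\Big).$$
For $M\ge64K^4$, the second term is at most $\eta_0$ at some depth $k=\log_r(p/\log M)+O(1)$.

**Order $r=1$.** First, (7) gives $\delta_{j+i}\le C(\eta+\delta_j)$ for $0\le i\le D$. Insert this bound in the middle term of (7). Induction on $\ell$ then shows
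$$\delta_{j+i}^{(\ell)}\le C(\eta+M^{-j}\delta_j)\qquad\text{for }\ell\le i\le D.$$
Hence $\delta_{j+D}\le K_1(\eta+M^{-j}\delta_j)$ for a constant $K_1\ge K$. For $M\ge2K_1$, induction on $i$ gives
$$\delta_{1+iD}\le2K_1\eta+\frac{K_1}{M}\,M^{-Di(i-1)/2}.$$
The second term is at most $\eta_0$ at some depth $k=1+iD=\sqrt{2Dp/\log M}+O(1)$.

**Order $r=\infty$.** We take $k=1$.

In all cases $\delta_k\le K_2\eta$, where $K_2$ does not depend on $\Lambda$, $M$ or $\eta_0$. Set $\Lambda=K+KK_2+2$. Then take $M/(wp)$ large enough and $\eta_0e^\Lambda/\varepsilon$ small enough, both of constant order. The conditions used above hold, and $\delta_j\le C(\eta+1/M)\le c$ at each successive call. So every use of Lemma 1 is justified.

The leaf has length $h\ge g$, so $\omega\le h\eta$. By (4), the error on the leaf, including the final rounding, is at most
$$e^{Kh}\eta+KK_2h\eta+2h\eta\le e^{\Lambda h}\eta.$$
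This proves (6), and shows that the output is an $\varepsilon$-flowpipe.

It remains to count. In all cases $k\log M=O(p)$, so the polynomials have degree $O(p)$. Each call therefore has $M+O(wp)=O(M)$ children. Only one chain of calls is stored at a time. We have proved the following result.

**Theorem 1 (Integration).** Let
$$k_*=\begin{cases}\sqrt{2Dp/\log(wp)}&\text{if }r=1,\\ \log_r\big(p/\log(wp)\big)&\text{if }2\le r<\infty,\\ 0&\text{if }r=\infty.\end{cases}$$
For all $f\in\mathcal F(w)$, $u\in[-1,1]^n$ and $p\ge\log w$, Algorithm 1 computes a $2^{-p}$-flowpipe in time $(Cwp)^{k_*+C}$ and in working space polynomial in $w$ and $p$. For finite $r$, this time is $2^{(1+o(1))E}$ in the regime (3).

### 3.4 Verification proxy

Algorithm 1 makes discontinuous choices, whereas a ResNet is continuous. We pass from one to the other by the known device of a median over shifted grids (see [17]).

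Let $\zeta=2^{-p-C}$. On inputs in $\zeta\mathbb Z^n\cap[-1,1]^n$, the computation of $\Phi(1,u)$ within $\varepsilon/2$ unrolls into a Boolean circuit. Its width is polynomial and its depth is $(Cwp)^{k_*+C}$. Its gates are realized exactly by $1-a$ and $\mathrm{ReLU}(a+b-1)$.

For a real input, the binary digits of $\lfloor(u_i+1)/\zeta\rfloor$ are obtained by successive comparisons and subtractions. Replace each comparison by a steep ramp made of two ReLU. The digits remain exact unless $u_i$ is within $\zeta/(8n)$ of $\zeta\mathbb Z$.

Apply this network in parallel to the points
$$u+\frac{s\,\zeta}{2n+1}(1,\dots,1),\qquad s=0,\dots,2n.$$
Each coordinate is too close to the grid for at most one $s$. So at least $n+1$ copies work on an exact grid point of the cube within $\zeta$ of $u$, and return $\Phi(1,u)$ within $\varepsilon$. The componentwise median of the $2n+1$ outputs has the same accuracy, and a sorting network computes it with ReLU.

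Finally, after padding to a common width, each ReLU layer is a residual block:
$$\mathrm{ReLU}(Wy+b)=y+\mathrm{ReLU}(Wy+b)-\mathrm{ReLU}(y)+\mathrm{ReLU}(-y).$$

**Theorem 2 (Proxy).** For $f\in\mathcal F(w)$, an $\varepsilon$-proxy $G$ of width polynomial in $w,p$ and of size $(Cwp)^{k_*+C}$ can be constructed within the same time bound. For every $\mathcal X_{in}\subseteq[-1,1]^n$,
$$\Phi(1,\mathcal X_{in})\subseteq G(\mathcal X_{in})+[-\varepsilon,\varepsilon]^n\subseteq\Phi(1,\mathcal X_{in})+[-2\varepsilon,2\varepsilon]^n.$$

The first inclusion makes verification through $G$ sound. By the second, an exact ResNet verifier proves every safety property that holds with margin $2\varepsilon$.

## 4 Optimality of the approach

In Sections 4.1–4.4 the order $r$ is finite. We build a triangular system that enumerates $M^k$ cases in unit time with about $kM\log M$ neurons. The symbols $M$ and $k$ now denote the parameters of this construction.

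### 4.1 Cascades

The building block is
$$S(z)=\frac1{r!}\sum_{i=0}^r(-1)^i\binom ri(rz-i)_+^r.$$
This is the distribution function of the mean of $r$ independent uniform variables on $[0,1]$. It is Lipschitz and nondecreasing, equals 0 for $z\le0$ and 1 for $z\ge1$, and satisfies $S(1-z)=1-S(z)$.

A *cascade* is a family of signals on $[0,1]$, arranged in stages $0,\dots,H$. Stage 0 consists of the time $t$ and of constant inputs in $\{0,1\}$. A later signal $y$ is defined by an expression $\sum_i\alpha_iS(L_i)$, where the $L_i$ are affine forms in signals of earlier stages and all coefficients are rational. The signal is *static* if it equals this expression. It is *integrated* if $\dot y$ equals the expression and $y(0)=0$.

The *size* of the cascade is its number of signals and terms. Its *depth* is one plus the length of the longest chain of static signals, each used in the definition of the next.

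Let $\Lambda_j\ge2$ bound $\sum_i|\alpha_i|$ for each signal of stage $j$. Let $R\ge2$ bound the absolute values of all forms $L_i$ along the trajectories, and also the sums of the absolute values of their coefficients, constant term included. Put $\Gamma=\prod_{j=1}^H(R\Lambda_j)$.

**Lemma 2.** Fix an integer $A\ge1$, on which constants may depend. A cascade of size $s$ and depth at most $D$ can be turned into a field $f\in\mathcal F(Cs)$ and powers of two $1\ge\mu_0\ge\dots\ge\mu_H$, all independent of the inputs, with the following property. Start the input coordinates at $\mu_0$ times the inputs, and the other coordinates at 0. Then each integrated signal $y$ of stage $j$ has a coordinate $x_y$ with $|x_y/\mu_j-y|\le1/8$ on $[0,1]$. Moreover,
$$\log\frac1{\mu_H}\le\begin{cases}(1+1/A)\log\Gamma+C(H+\log R)&\text{if }r=1,\\ C\,r^H\log\Gamma&\text{if }r\ge2.\end{cases}\tag{8}$$
The construction takes time polynomial in $\log(1/\mu_H)$ and the description of the cascade.

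*Proof.* **Approximating $S$.** Let $\theta$ be a breakpoint where the $r$-th Taylor coefficient of $\sigma$ jumps by $\beta\ne0$. Solving a Vandermonde system gives rationals $\gamma_0,\dots,\gamma_{r+A-1}$ such that $\sum_i\gamma_i2^{-im}$ is 1 for $m=r$, and 0 for the other $m$ with $0\le m<r+A$. Taylor expansion on each side of $\theta$ gives, for a constant $\beta'$,
$$\sigma^*(z):=\sum_i\gamma_i\,\sigma(\theta+2^{-i}z)=\beta'z^r+\beta z_+^r+O(|z|^{r+A}).$$
Define
$$S_\lambda(z)=\frac1{r!\,\beta\lambda^r}\sum_{i=0}^r(-1)^i\binom ri\big[\sigma^*(\lambda(rz-i))-\sigma^*(-\lambda i)\big].$$
The $r$-th difference of $z^r$ is constant, so the term $\beta'z^r$ cancels. Therefore
$$|S_\lambda(z)-S(z)|\le C\lambda^A(1+|z|)^{r+A}\tag{9}$$
whenever $\lambda(1+|z|)$ is below a small constant. This remains true when $\beta$ is replaced by a rational approximation of relative error $\lambda^A$. The function $S_\lambda$ uses a constant number of neurons.

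**Scaling the weights.** In stage $j$, replace $S$ by $S_{\lambda_j}$ and represent each signal by $\mu_j$ times its value, where
$$\lambda_j=\frac{\mu_{j-1}}{CR},\qquad\mu_j=\frac{\lambda_j^r}{C\Lambda_j},$$
each rounded down to a power of two. The signals of stage 0, scaled by $\mu_0$, and the integrated signals become coordinates. Static signals become linear combinations of neuron outputs.

For large $C$, the first choice gives each neuron total weight at most 1 on the scaled signals, and a bias within 1 of $\theta$. The second gives each scaled expression total weight at most 1 on the neuron outputs. Substituting the static signals preserves these bounds and produces at most $D$ hidden layers.

**Error.** Let $\xi_j$ be the largest error of an unscaled signal in stages up to $j$, so that $\xi_0=0$. As long as $R\xi_{j-1}\le1$, (9) gives
$$\xi_j\le C\Lambda_j\big(R\xi_{j-1}+\mu_0^AR^r\big).$$
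Hence $\xi_H\le C^H\Gamma R^r\mu_0^A$, provided this bound is at most $1/(8R)$. That is achieved with
$$\log(1/\mu_0)\le\tfrac1A\log\Gamma+C(H+\log R).$$
Finally, $\log(1/\mu_j)\le r\log(1/\mu_{j-1})+r\log R+\log\Lambda_j+C$, which gives (8). ∎

### 4.2 A nested clock

Let $M\ge2$ be a power of two and $Q=8M+2$. At each level $j$ we construct disjoint closed *windows* of a common length $h_j$, and a *ramp* $s_j$, such that:

> **(W)** On each window, $s_j$ is affine in time and runs from 0 to 1 or from 1 to 0. Outside the windows, $s_j\notin(0,1)$.

Level 0 has $s_0=t$ and the single window $[0,1]$. Given level $j-1$, divide each of its windows into $2Q$ equal *slots*, and let $\tau\in[0,1]$ be the relative time in the window.

**Schedules.** A schedule is a sequence $y_0,\dots,y_Q\in\{0,1\}$ with $y_0=y_Q=0$. Put $P(z)=S(4z)-S(4z-3)$. This function is nonnegative, supported in $[0,1]$, symmetric about $1/2$, equal to 1 on $[1/4,3/4]$, and has integral $3/4$. We realize the schedule by the integrated signal
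$$\dot y=\frac{8Q}{3h_{j-1}}\sum_{i=1}^Q(y_i-y_{i-1})\Big[P(2Qs_{j-1}-i+1)+P\big(2Q(1-s_{j-1})-i+1\big)\Big].\tag{10}$$
The right-hand side vanishes outside the windows. It is invariant under $s_{j-1}\mapsto1-s_{j-1}$, so inside a window we may replace $s_{j-1}$ by $\tau$, whichever way the ramp runs. Consequently:

- In slot $i\le Q$, the signal moves monotonically from $y_{i-1}$ to $y_i$. On the middle half of the slot it is affine, and covers the part from $1/6$ to $5/6$ of this move.
- We have $y(1-\tau)=-y(\tau)$, so $y\in[-1,0]$ in the second half of the window.
- Outside the windows, $y=0$.

**The signals of level $j$.** We arrange the first $Q$ slots as $M$ blocks of *phase* $+$, then two *reading slots*, then $M$ blocks of phase $-$. Each block has four slots. The blocks of each phase are labelled by the words of $\{0,1\}^{\log M}$. We use the following schedules, which are zero where not specified.

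- The signal $\rho_j$ takes the values $0,0,1,0,0$ at the five slot boundaries of each block.
- There are *flags* $e_j^+,e_j^-$ for the two phases, and one flag for each value of each bit of the label. A flag takes the values $0,1,1,1,0$ in the blocks that it describes.
- The signal $q_j$ takes the values $0,1,0$ in the reading slots. We call this a *pulse*.

Set $s_j=(6\rho_j-1)/4$. Then (W) holds, and the new windows are the middle halves of the second and third slots of the blocks. Thus $h_j=h_{j-1}/(4Q)$. Each window of level $j-1$ has two children for each label and phase. On a child, the flags are constant and display its label and phase.

**Static levels.** When $r=1$, a level can also be built without integration:
$$y=\sum_{i=1}^Q(y_i-y_{i-1})\Big[S(2Qs_{j-1}-i+1)+S\big(2Q(1-s_{j-1})-i+1\big)\Big].$$
This interpolates the schedule linearly in the first half of each window, mirrors it in the second half, and vanishes elsewhere. Again (W) holds, with $h_j=h_{j-1}/(3Q)$ and children in both halves. The flags are again constant on the children.

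We use levels $1,\dots,k+2$. If $r=1$, we take $k$ divisible by $D$ and make static the levels $j<k$ that are not divisible by $D$. All other levels are integrated. If $r\ge2$, all levels are integrated, and $D$ is read as 1 in (12) below. The depth is at most $D$.

Each window of level $k$ carries the labels of itself and its ancestors, which form a word of $\nu=k\log M$ bits. Every such word occurs.

### 4.3 Evaluating formulas

For an integrated level $j$, let $\kappa_j=2Q/h_{j-1}$. By the symmetries of $P$ and $S$, the integral of $\kappa_jS(q_j)$ over a pulse is 1. Also $q_j\le1$ always, and $q_j\le0$ outside the pulses. This gives a gate:

> **(G)** Suppose that $L\le0$ at all times, and that $L$ is a constant integer during each pulse of $q_j$. Then $\kappa_jS(q_j+L)$ vanishes outside the pulses. Its integral over a pulse is 1 if $L=0$, and 0 otherwise.

**Satisfiability.** Fix $d$, on which constants may now depend. List the $m=O(\nu^d)$ clauses with at most $d$ literals on the $\nu$ label bits. A formula $\varphi$ is encoded by inputs $u_\chi\in\{0,1\}$ that indicate which clauses $\chi$ it contains. Let $b_l$ be the flag saying that the literal $l$ is false, and put
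$$L_\chi=(u_\chi-1)+\sum_{l\in\chi}(b_l-1).$$
This form is always nonpositive. On a window of level $k$ it is a constant integer, which is zero exactly when $\chi$ is present and violated. Define
$$\dot c_k=\kappa_{k+2}\sum_\chi\Big[S(q_{k+2}+L_\chi+e_{k+1}^+-1)-S(q_{k+2}+L_\chi+e_{k+1}^--1)\Big].$$

Consider a window of level $k$ whose word violates $V$ clauses of $\varphi$. Each of its children contains one pulse of $q_{k+2}$. By (G), each child of phase $+$ adds $V$ to $c_k$, and each child of phase $-$ subtracts $V$. So $c_k$ rises to $2MV$, keeps this value during the pulse of $q_{k+1}$, and returns to 0. It is never negative. By (G) again, the signal
$$\dot y=\kappa_{k+1}S(q_{k+1}-c_k)\tag{11}$$
has $y(1)\ge1$ if $\varphi$ is satisfiable, and $y(1)=0$ otherwise.

This cascade has $H=k+4$, size $O(M\nu+m)$ and $R=O(Mm)$. We can take $\Lambda_j=(4Q)^{j+1}$ for an integrated clock level, $\Lambda_j=2Q$ for a static one, and $\Lambda_j=m(4Q)^{k+2}$ for the last two stages. Therefore
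$$\log\Gamma\le\frac{k^2}{2D}\log(4Q)+O\big(k\log(Mm)\big).\tag{12}$$

**Quantifiers.** Now take $M=2$, $d=3$, $k$ even, and all levels integrated. In place of (11), add for $j=k-1,\dots,0$ the signals
$$\dot c_j=\kappa_{j+2}\Big[S(q_{j+2}-c_{j+1}+e_{j+1}^+-1)-S(q_{j+2}-c_{j+1}+e_{j+1}^--1)\Big],$$
and finally $\dot y=\kappa_1S(q_1-c_0)$.

Downward induction with (G) shows that $c_j\ge0$ and that $c_j$ vanishes outside the windows of level $j$. During a pulse of $q_{j+1}$ it holds an integer $V_j(a_1,\dots,a_j)$ that depends only on the labels, namely
$$V_j(a_1,\dots,a_j)=2\,\#\{a\in\{0,1\}:V_{j+1}(a_1,\dots,a_j,a)=0\}.$$
Thus $V_j=0$ exactly when no extension has $V_{j+1}=0$, while $V_k=0$ exactly when $\varphi$ holds. It follows that $y(1)$ is the truth value of
$$\forall a_1\exists a_2\cdots\forall a_{k-1}\exists a_k\ \varphi.\tag{13}$$
This cascade has depth 1, polynomial size, and $\log\Gamma=O(k^2)$.

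### 4.4 Lower bounds

The Strong Exponential Time Hypothesis (SETH) [19] states that there is no $\gamma>0$ such that, for every $d$, $d$-SAT on $\nu$ variables is solvable in time $O(2^{(1-\gamma)\nu})$.

**Theorem 3 (Optimality).** Let $r$ be finite, and let $E$ be given by (2).

(a) In the regime (3), $N(w,p)=2^{(1+o(1))E}$.

For (b) and (c), let $p=\lceil(\log w)^\alpha\rceil$ with any fixed rational $\alpha>1$.

(b) Under SETH, there is no $\gamma>0$ for which $\Phi(1,u)$ can be computed within $2^{-p}$, for all $f\in\mathcal F(w)$ and $u$ given with $O(p)$-bit entries, in time $O(2^{(1-\gamma)E})$.

(c) If $B(w,p)=2^{o(E)}$, then 3-SAT on $\nu$ variables has Boolean circuits of size $2^{o(\nu)}$.

*Proof.* Fix $0<\gamma<1/2$, $A>1/\gamma$ and $d$. Let $M$ be the largest power of two below $w/p^2$, and choose
$$k=(1-\gamma)E/\log w+O(1),$$
divisible by $D$. Then $k\to\infty$, $\log M\sim\log w$, and $\nu=(1-\gamma+o(1))E=O(p)$. Also $m=w^{o(1)}$. The satisfiability cascade has size $o(w)$, so Lemma 2 gives $f\in\mathcal F(w)$ for large $w$.

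If $r=1$, then (8) and (12) give
$$\log(1/\mu_H)\le\big((1+\gamma)(1-\gamma)^2+o(1)\big)p.$$
If $r\ge2$, they give
$$\log(1/\mu_H)\le C\Big(\frac p{\log w}\Big)^{1-\gamma}\log^2\!\Big(\frac p{\log w}\Big)\log w=o(p).$$
In both cases $2^{-p}\le\mu_H/8$ for large $w$. A $2^{-p}$-approximation of the state therefore determines every integrated signal within $1/4$.

(a) The integrated signal $\rho_k$ runs between $1/6$ and $5/6$ on each of at least $M^k$ disjoint windows. On each window, the rescaled flowpipe takes values on both sides of $1/2$. So the window contains either a junction of two segments, or a point where a nonconstant polynomial piece equals $1/2$. The number of such points is at most the size of the flowpipe. Hence $N(w,p)\ge M^k=2^{(1-\gamma+o(1))E}$. Since $\gamma$ is arbitrary, Theorem 1 completes the proof.

(b) By (11), approximating $\Phi(1,u)$ decides $d$-SAT on $\nu$ variables. The reduction takes time $w^{O(1)}=2^{o(\nu)}$. The ratio of the values of $E$ at consecutive $w$ tends to 1, so all large instance sizes are covered after adding $o(\nu)$ unused variables. A running time $O(2^{(1-2\gamma)E})$ would then solve $d$-SAT in time $2^{(1-\gamma+o(1))\nu}$ for every $d$, contrary to SETH.

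(c) Take $d=3$. The field does not depend on the formula, which enters only through the initial state. A rational ReLU network can be evaluated exactly in time polynomial in its bit size and that of its input. A proxy thus gives circuits for 3-SAT of size $(wB(w,p))^{O(1)}=2^{o(\nu)}$. ∎

### 4.5 Complexity of safety verification

The nondeterministic Exponential Time Hypothesis (NETH) [20] rules out nondeterministic algorithms that certify the unsatisfiability of 3-CNF formulas in time $2^{o(\nu)}$. Complexity classes below are understood for promise problems.

**Theorem 4 (Trichotomy).**

(a) If $r=\infty$, Problem 2 is coNP-complete, and proxies of size polynomial in $w,p$ exist.

(b) If $2\le r<\infty$, Problem 2 reduces to ResNet verification in quasi-polynomial time. Under NETH it is not in coNP, even for $D=1$ and a single input.

(c) If $r=1$, Problem 2 is PSPACE-complete, even for $D=1$ and a single input. Proxies of size polynomial in $w,p$ exist for all fields if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

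*Proof.* Since the flow is $C$-Lipschitz, it suffices to evaluate it within $2^{-p}/8$ on a $2^{-p-C}$-net of $\mathcal X_{in}$. By Theorem 1, guessing a point of the net gives membership in coNP for $r=\infty$. Enumerating the net gives membership in PSPACE for every $r$. Theorem 2 gives the proxies in (a), and the reduction in (b), where $k_*=O(\log p)$.

(a) Choose a rational $\theta\in[-1,1]$ with $\sigma''(\theta)\ne0$. Given a graph with $m$ edges, use a constant coordinate $u_i\in[-1,1]$ for each vertex. Add an output coordinate that starts at 0 and has derivative
$$\frac{\operatorname{sign}\sigma''(\theta)}{4m}\sum_{\text{edges }ij}\big[\sigma(\theta+\lambda(u_i-u_j))+\sigma(\theta-\lambda(u_i-u_j))-2\sigma(\theta)\big].$$
Its final value is $\frac{\lambda^2|\sigma''(\theta)|}{4m}\sum_{ij}(u_i-u_j)^2+O(\lambda^4)$. By convexity, the maximum of the sum over the cube is four times the maximum cut. Taking $\lambda=1/(Cm)$ reduces Max-Cut to the detection of unsafe instances.

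(b) Use the instances in the proof of Theorem 3(c), with $D=1$ and with $-x_y$ as the output coordinate. They have length $2^{o(\nu)}$. With $\vartheta=-7\mu_H/8$, satisfiable formulas give safe instances and unsatisfiable formulas give unsafe ones. Polynomial certificates for unsafe instances would contradict NETH.

(c) Deciding (13) is PSPACE-complete [21]. Lemma 2 turns its cascade, in polynomial time, into a field with one hidden layer and $\log(1/\mu_H)=O(k^2)$. The two truth values give outputs separated by at least $3\mu_H/4$. This proves hardness.

The field again depends only on $k$, so polynomial proxies give polynomial circuits for (13). Conversely, each bit of the final value computed by Algorithm 1 is a PSPACE predicate of $f$, $u$ and $p$ in unary. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, these bits have polynomial circuits, which Section 3.4 turns into polynomial proxies. ∎

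The lower bound in (b) also applies to $r=1$, and ResNet verification is in coNP [13,14]. Under NETH, a polynomial-time reduction from Problem 2 to ResNet verification therefore exists exactly when $\sigma$ is analytic.

**Remark 2.** For ReLU, the realization in Lemma 2 is exact at all times. This has two consequences.

First, the clock with $M=2$ and $k+1$ integrated levels has $O(k)$ neurons in one hidden layer, and switches at least $2^k$ times in unit time.

Second, hardness does not require a small margin. In the cascade for (13), $y$ is identically zero if the formula is false. Otherwise $y\ge0$, and $y=1$ for $t\ge1$. Add a coordinate with $\dot\xi=(\xi+x_y)/2$ and $\xi(0)=0$. At a suitable time $T=O(k^2)$, it is 0 in the first case and at least $\mu_H(e^{(T-1)/2}-1)\ge1$ in the second. Multiplying the field by $T$ shows that verification with margin 1, in unit time, is PSPACE-hard for polynomially bounded weights.

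## 5 Illustration

The fixed-point attractor $\dot x=\tau x+W\tanh(x)$ studied in [1] has an analytic activation. By Theorem 2 and Remark 1, any of its safety properties that holds with margin $\varepsilon$ can be proved on a ResNet of size polynomial in $\log(1/\varepsilon)$.

To compare activations, take one hidden layer and $p=\lceil\log^2w\rceil$. Euler's scheme then uses about $w^{\log w}$ blocks. Theorems 2 and 4 give the following.

| Activation | Order | Size of the proxy | Robust verification |
|---|---|---|---|
| tanh, sigmoid, softplus, GELU, SiLU | $\infty$ | $w^{O(1)}$ | coNP-complete |
| ELU (parameter 1), softsign | 2 | $w^{(1+o(1))\log\log w}$ | quasi-polynomial reduction to coNP; outside coNP under NETH |
| ReLU, leaky ReLU, hard tanh, SELU, hard swish | 1 | $w^{(1+o(1))\sqrt{2\log w}}$ | PSPACE-complete |

## 6 Conclusion

The cost of replacing a neural ODE by a discrete model is determined by the order of the first jump in the derivatives of its activation. It is polynomial without jumps and quasi-polynomial for jumps of order at least two. For kinks its exponent is $\sqrt{2Dp\log w}$, and only in this case does the depth of the vector field enter the leading term.

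The lower bounds for flowpipes are unconditional. Those for arbitrary algorithms and ResNet rest on complexity hypotheses. By Theorem 4(c), an unconditional superpolynomial bound for proxies of ReLU fields would separate PSPACE from P/poly. The leading constant in the exponent for arbitrary ResNet remains open. Our proxies are also worst-case constructions that have not been implemented, and it remains to be seen whether pattern refinement can be made efficient in set-based reachability tools.
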